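# A short proof of the central limit theorem for many-sample tests of large covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mei, Wang and Yao introduced tests for the proportionality and the equality of $q$ covariance matrices of size $p\times p$. Their main theorem gives the asymptotic normality of the test statistic when $p$, $q$ and the sample sizes grow together. We give a short, self-contained proof, valid under the null and under alternatives, with no restriction on the growth rate of $q$. The only moment formula it uses is the variance of a single quadratic form. The proof also identifies the exact moment requirement. Bounded fourth moments suffice under the null. In general, a Lindeberg condition is necessary and sufficient, and it follows from bounded eighth moments.

## 1. Introduction

Comparing the covariance matrices of several populations is a classical problem of multivariate analysis. In genetic studies, the number $q$ of populations may be large along with the dimension $p$. For covariance matrices $\Sigma_1,\dots,\Sigma_q$, two hypotheses of interest are (a) proportionality: "$\Sigma_i=w_i\Sigma$ for all $i$", with $\Sigma$ and $w_i>0$ unknown; and (b) equality: "$\Sigma_1=\dots=\Sigma_q$".

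Earlier work can be grouped by its main tool:

- (a) random matrix theory, as in [1, 15];
- (b) $U$-statistics that estimate traces without bias, as in [4, 8];
- (c) reduction to a test on means, with the outer products $xx^\top$ as observations, as in [13, 14].

These papers keep $q$ fixed. Gaussian likelihood ratio tests with growing $q$ are treated in [5]. Without normality, Mei, Wang and Yao [9] proposed statistics $U_p$ and $V_p$ for the two hypotheses. Their main result, [9, Theorem 2.4], is a central limit theorem for $U_p$, and [9, Theorem 4.1] is its analogue for $V_p$. Their sequel [10] concerns a different statistic, built from Gram determinants, and assumes $q=o(p^2)$. We know of no proof of the theorem for $U_p$ other than the original one.

That proof expresses the Hájek projection of $U_p$ through $\operatorname{tr}(S^2)$ and $\operatorname{tr}(S)\operatorname{tr}(SA)$, where $S$ is a sample covariance matrix. The variance is then assembled from three covariance expansions, with twenty-two types of terms in all. These rest on moment formulas for products of up to four quadratic forms [9, Appendix H]. The Lyapunov condition comes from a fourth-moment bound on $\operatorname{tr}(S^2)$, stated without proof [9, Lemma A.4]. Such a bound needs sixteen moments of the data, since $\operatorname{tr}(S^2)\ge x^4/n^2$ for every entry $x$ of a sample of size $n$.

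We keep the plan of [9] of projecting onto a sum over populations. Three observations replace the calculations.

1. When the estimators are expanded in the centered outer products $xx^\top-\Sigma$, the two parts of the limiting variance come from two orthogonal terms. No cross-covariance has to be computed.
2. All remaining terms are controlled by the inequality $\operatorname{Var}(x^\top Ax)\le K\operatorname{tr}(AA^\top)$.
3. Up to a negligible error, each population contributes a multilinear polynomial in its independent components plus a weighted sum of their centered squares. The fourth moment of the polynomial is automatically controlled by its variance.

The tools are classical. The expansion is Hoeffding's decomposition [6], used from the viewpoints (b) and (c) above. The fourth-moment inequality is Bonami's lemma [3, 11, 12]. Separating the diagonal of a quadratic form is a standard device; see [2, Appendix B]. Our contribution is to combine them so that no lemma of [9] is needed.

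Section 2 states the theorem for the proportionality test, and Section 3 treats the equality test. Complete proofs are in the appendices. The main theorem is proved in Appendices B.1 and B.2.

## 2. Testing of proportionality

### 2.1. Basic settings and assumptions

For a $p\times p$ matrix $A$, write $\|A\|$ for the operator norm, $|A|$ for the Frobenius norm, $\mathcal D(A)$ for the diagonal part, and $\tau(A)=p^{-1}\operatorname{tr}A$. The symbol $\operatorname{Av}_{r\ne s}$ denotes the average over ordered pairs of distinct indices. Put $\mu_{i,1}=\tau(\Sigma_i)$ and $\mu_{i,2}=\tau(\Sigma_i^2)$. Departure from the proportionality hypothesis $H_0$ is measured by

$$
M_p=\operatorname{Av}_{i\ne j}\,|\mu_{j,1}\Sigma_i-\mu_{i,1}\Sigma_j|^2 .
$$

We observe $q$ independent samples. The $i$th consists of i.i.d. vectors $x_{i,1},\dots,x_{i,n_i}\in\mathbb R^p$. All parameters and distributions may depend on $p$, and limits are taken as $p\to\infty$. Below, $\nu_0,C,c,C_0,c_0$ are fixed positive constants, and the bounds hold for all $i\le q$ and all large $p$.

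**Assumption 1.** $x_{i,r}=\Sigma_i^{1/2}z_{i,r}$, where the entries $z_{i,r,k}$ of $z_{i,r}$ are i.i.d. with mean $0$, variance $1$ and fourth moment $\nu_{4,i}\le\nu_0$.

**Assumption 2.** $\|\Sigma_i\|\le C$ and $q^{-1}\sum_{j}\mu_{j,1}\ge c$.

**Assumption 3.** The ratios $c_{ip}=p/n_i$ satisfy $c_0\le c_{ip}\le C_0$.

**Assumption 4.** $q\to\infty$.

The letter $K$ and the constants in $O(\cdot)$ depend only on $\nu_0,C,c,C_0,c_0$. The value of $K$ may change between occurrences.

**Remark 2.1.** These are the assumptions of [9], in the uniform form used in its proof [9, Appendix C.1]. The lower bound in Assumption 2 is printed there with a supremum over $p$, but it is used for every $p$, and [10] has an infimum. We do not need the convergence of $c_{ip}$ assumed in [9]. The further assumption of finite eighth moments is discussed after Theorem 2.2.

### 2.2. Unbiased estimation of the distance

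Define

$$
T_i=\operatorname{Av}_{r\ne s}(x_{i,r}^\top x_{i,s})^2,\qquad
R_i=\operatorname{Av}_{r\ne s}\tau(x_{i,r}x_{i,r}^\top)\,x_{i,s}x_{i,s}^\top .
$$

These are exactly $p\hat\mu_{i,2}$ and $R_{i,12}$ of [9, Proposition 2.1], where each is written as a full double sum minus its terms with $r=s$. By independence, $\mathbb ET_i=p\mu_{i,2}$ and $\mathbb ER_i=\mu_{i,1}\Sigma_i$. Hence, for $i\ne j$, the kernel

$$
h_{ij}=T_i\,\tau(R_j)+T_j\,\tau(R_i)-2\operatorname{tr}(R_iR_j) \tag{2.1}
$$

has mean $|\mu_{j,1}\Sigma_i-\mu_{i,1}\Sigma_j|^2$.

To describe the fluctuations, let

$$
Z_{i,r}=z_{i,r}z_{i,r}^\top-I,\qquad
Y_{i,r}=\Sigma_i^{1/2}Z_{i,r}\Sigma_i^{1/2},\qquad
\bar Y_i=\frac1{n_i}\sum_rY_{i,r}.
$$

Substituting $x_{i,r}x_{i,r}^\top=\Sigma_i+Y_{i,r}$ gives the exact identities

$$
\begin{aligned}
\dot T_i:=T_i-\mathbb ET_i&=2\operatorname{tr}(\Sigma_i\bar Y_i)+Q_i,
& Q_i&=\operatorname{Av}_{r\ne s}\operatorname{tr}(\Sigma_iZ_{i,r}\Sigma_iZ_{i,s}),\\
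\dot R_i:=R_i-\mathbb ER_i&=\mu_{i,1}\bar Y_i+\tau(\bar Y_i)\Sigma_i+N_i,\quad
& N_i&=\operatorname{Av}_{r\ne s}\tau(Y_{i,r})Y_{i,s}.
\end{aligned} \tag{2.2}
$$

Let $Q_i^\circ$ be obtained from $Q_i$ by setting the diagonal of every $Z_{i,r}$ to zero. The next lemma contains the estimates we need for these terms.

**Lemma 2.1.** *Let Assumptions 1–3 hold.*

*(a) For every deterministic $p\times p$ matrix $A$,*

$$
\mathbb E\{\operatorname{tr}(A\bar Y_i)\}^2+\mathbb E\{\operatorname{tr}(A\dot R_i)\}^2\le \frac{K|A|^2}{p},
\qquad
\mathbb E\{\operatorname{tr}(AN_i)\}^2\le \frac{K|A|^2}{p^3}.
$$

*(b) Both $\mathbb EQ_i^2$ and $\mathbb E(Q_i^\circ)^2$ equal $4c_{ip}^2\mu_{i,2}^2+O(1/p)$, and $\mathbb E(Q_i-Q_i^\circ)^2\le K/p$.*

The proof is in Appendix B.1. Taking $A=\Sigma_i$ and $A=I/p$, we obtain in particular

$$
\mathbb E\dot T_i^2\le K,\qquad \mathbb E\{\tau(\dot R_i)\}^2\le K/p^2. \tag{2.3}
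$$

### 2.3. Test statistic and its asymptotic normality

The statistic of [9] is $U_p=\operatorname{Av}_{i\ne j}h_{ij}$, which has mean $M_p$. Following [9], set

$$
\alpha_i=\frac1{q-1}\sum_{j\ne i}\mu_{j,1}^2,\qquad
\beta_i=\frac1{q-1}\sum_{j\ne i}\mu_{j,2},\qquad
\Lambda_i=\frac1{q-1}\sum_{j\ne i}\mu_{j,1}\Sigma_j,
$$

$$
\Gamma_i=\alpha_i\Sigma_i-\mu_{i,1}\Lambda_i+\{\mu_{i,1}\beta_i-\tau(\Lambda_i\Sigma_i)\}I .
$$

For symmetric $A$, write

$$
\langle A,A\rangle_{\Sigma_i}
=\frac2p\,\big|\Sigma_i^{1/2}A\Sigma_i^{1/2}\big|^2
+\frac{\nu_{4,i}-3}{p}\,\big|\mathcal D(\Sigma_i^{1/2}A\Sigma_i^{1/2})\big|^2 .
$$

The asymptotic variance is

$$
\sigma_p^2=\frac4q\sum_{i=1}^q\sigma_{i,p}^2,\qquad
\sigma_{i,p}^2=4c_{ip}^2\alpha_i^2\mu_{i,2}^2+4c_{ip}\langle\Gamma_i,\Gamma_i\rangle_{\Sigma_i}.
$$

Finally, let $\nu_{8,i}=\mathbb Ez_{i,1,1}^8\in[1,\infty]$ and

$$
D_i=\frac2{n_i}\sum_{r=1}^{n_i}\sum_{k=1}^p\big(\Sigma_i^{1/2}\Gamma_i\Sigma_i^{1/2}\big)_{kk}\,(z_{i,r,k}^2-1). \tag{2.4}
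$$

**Theorem 2.2.** *Let Assumptions 1–4 hold. Then*

$$
\frac{\sqrt q\,(U_p-M_p)}{\sigma_p}\xrightarrow{d}\mathcal N(0,1) \tag{2.5}
$$

*in each of the following cases:*

*(i) the eighth moments are uniformly bounded or, more generally, $\sum_i\nu_{8,i}=o(p^2q^2)$;*

*(ii) $H_0$ holds.*

*More precisely, (2.5) holds if and only if*

$$
\frac1q\sum_{i=1}^q\mathbb E\big[D_i^2\,\mathbf 1\{|D_i|>\varepsilon\sqrt q\}\big]\to0
\quad\text{for every }\varepsilon>0. \tag{2.6}
$$

The proof is in Appendix B.2. In [9], every population has a finite eighth moment, and the constants in the moment bounds are treated as uniform in $i$. With this uniformity understood, [9, Theorem 2.4] is contained in case (i). If the eighth moments are only assumed finite, the statement can fail under alternatives, as the next example shows. Under that reading, Theorem 2.2 proves it in every case in which it is true.

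**Example 2.1** (Finite but unbounded eighth moments). Let $p$ be even and $q=n_i=p$. Let $\Pi$ be the projection onto the first $p/2$ coordinates. Take $\Sigma_i=2\Pi$ for odd $i$ and $\Sigma_i=2(I-\Pi)$ for even $i$. With $a_i=2^i$, let the entries $z$ of population $i$ be symmetrically distributed, with

$$
\mathbb P(z^2=a_i)=a_i^{-2},\qquad
\mathbb P\Big(z^2=\frac{a_i}{a_i+1}\Big)=1-a_i^{-2}.
$$

Assumptions 1–4 hold, and each of these laws has bounded support and does not depend on $p$. Nevertheless, the left side of (2.5) converges to $\mathcal N(0,1/3)$. This is verified in Appendix B.3. $\Box$

### 2.4. Power of the test

Let $\sigma_{0,p}^2=16q^{-1}\sum_ic_{ip}^2\alpha_i^2\mu_{i,2}^2$. The test of [9] rejects $H_0$ for large values of $\sqrt q\,U_p/\hat\sigma_p$, where

$$
\hat\sigma_p^2=16\Big\{\frac1q\sum_ic_{ip}^2(T_i/p)^2\Big\}\Big\{\frac1q\sum_i\tau(R_i)\Big\}^2 .
$$

Its size and power [9, Theorems 2.6 and 2.7] follow from Theorem 2.2. Write $\Phi$ for the standard normal distribution function.

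**Corollary 2.3.** *Under Assumptions 1–4, $\hat\sigma_p^2-\sigma_{0,p}^2\to0$ in probability. If (2.6) also holds, then for every fixed $t$,*

$$
\mathbb P\Big(\frac{\sqrt q\,U_p}{\hat\sigma_p}>t\Big)
=\Phi\Big(\frac{\sqrt q\,M_p-t\sigma_{0,p}}{\sigma_p}\Big)+o(1).
$$

*In particular, $\sqrt q\,U_p/\hat\sigma_p\xrightarrow{d}\mathcal N(0,1)$ under $H_0$, with no moment assumed beyond the fourth.*

The proof is in Appendix B.4.

## 3. Testing of equality

Let $S_i=n_i^{-1}\sum_rx_{i,r}x_{i,r}^\top$. The equality statistic of [9] and its mean are

$$
V_p=\operatorname{Av}_{i\ne j}\{T_i+T_j-2\operatorname{tr}(S_iS_j)\},\qquad
m_p=\operatorname{Av}_{i\ne j}|\Sigma_i-\Sigma_j|^2 .
$$

Put

$$
\tilde\Gamma_i=\Sigma_i-\frac1{q-1}\sum_{j\ne i}\Sigma_j,\qquad
\lambda_p^2=\frac{16}q\sum_{i=1}^q\big\{c_{ip}^2\mu_{i,2}^2+c_{ip}\langle\tilde\Gamma_i,\tilde\Gamma_i\rangle_{\Sigma_i}\big\}.
$$

**Theorem 3.1.** *Let Assumptions 1–4 hold. Then $\sqrt q\,(V_p-m_p)/\lambda_p\xrightarrow{d}\mathcal N(0,1)$ if and only if (2.6) holds with $\tilde\Gamma_i$ in place of $\Gamma_i$ in (2.4). This is the case if $\sum_i\nu_{8,i}=o(p^2q^2)$, and also if $\Sigma_1=\dots=\Sigma_q$.*

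The proof is in Appendix C.

## Appendix A. Auxiliary lemmas

The following three facts are classical. Their short proofs are included in Appendix D.

**Lemma A.1.** *Let $z$ have i.i.d. entries with mean $0$, variance $1$ and fourth moment $\nu$, and let $Z=zz^\top-I$. The entries $Z_{kl}$, $k\le l$, are centered and pairwise orthogonal in $L^2$. For symmetric $B$,*

$$
\operatorname{Var}(z^\top Bz)=\mathbb E\{\operatorname{tr}(BZ)\}^2
=2|B|^2+(\nu-3)|\mathcal D(B)|^2\le(\nu+2)|B|^2 .
$$

**Lemma A.2.** *Let $\xi_1,\dots,\xi_m$ be independent random elements. For $r\ne s$, let $f_{rs}$ be a square-integrable function of $(\xi_r,\xi_s)$ with $\mathbb E(f_{rs}\mid\xi_r)=\mathbb E(f_{rs}\mid\xi_s)=0$. Then*

$$
\mathbb E\big(\operatorname{Av}_{r\ne s}f_{rs}\big)^2\le\frac2{m(m-1)}\max_{r\ne s}\mathbb Ef_{rs}^2 .
$$

*Equality holds if $f_{rs}=f_{sr}$ and all the $\mathbb Ef_{rs}^2$ are equal.*

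**Lemma A.3** (Bonami's lemma). *Let $\xi_1,\dots,\xi_m$ be independent, with mean $0$, variance $1$ and fourth moments at most $\nu$. Let $f$ be a polynomial in these variables, of degree at most $d$, which is multilinear (no variable is repeated in a monomial). Then*

$$
\mathbb Ef^4\le L^d(\mathbb Ef^2)^2,\qquad L=\max(3\nu,16).
$$

We also use the Lindeberg–Feller theorem [7, Theorem 5.12] in the following form. Consider a triangular array whose rows $W_1,\dots,W_q$ consist of independent centered variables, with $q\to\infty$. Suppose that $\max_i\mathbb EW_i^2$ is bounded and $q^{-1}\sum_i\mathbb EW_i^2$ is bounded away from zero. Then the standardized row sum converges to $\mathcal N(0,1)$ if and only if $(W_i)$ satisfies the *Lindeberg condition*, that is, (2.6) with $W_i$ in place of $D_i$. By Markov's inequality, $\sum_i\mathbb EW_i^4=o(q^2)$ implies this condition.

## Appendix B. Proofs in Section 2

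### B.1. Proof of Lemma 2.1

We drop the population index $i$.

(a) The matrices $\bar Y$, $\dot R$ and $N$ are symmetric, so we may replace $A$ by its symmetric part. Lemma A.1 gives

$$
\mathbb E\{\operatorname{tr}(AY_r)\}^2=p\langle A,A\rangle_\Sigma\le K|A|^2 . \tag{B.1}
$$

Dividing by $n\ge p/C_0$ proves the bound for $\bar Y$.

Taking $A=I/p$ in (B.1) gives $\mathbb E\{\tau(Y_r)\}^2\le K/p$. By independence, $f_{rs}=\tau(Y_r)\operatorname{tr}(AY_s)$ then has second moment at most $K|A|^2/p$. Lemma A.2 yields the bound for $N$.

By (2.2),

$$
\operatorname{tr}(A\dot R)=\operatorname{tr}\big[\{\mu_1A+\tau(A\Sigma)I\}\bar Y\big]+\operatorname{tr}(AN). \tag{B.2}
$$

The matrix in braces has Frobenius norm at most $2C|A|$. So the bound for $\dot R$ follows from the other two.

(b) Let $G=\Sigma Z_1\Sigma=(\Sigma z_1)(\Sigma z_1)^\top-\Sigma^2$. Apply Lemma A.2, and then Lemma A.1 conditionally on $z_1$:

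$$
\binom n2\,\mathbb EQ^2=\mathbb E\{\operatorname{tr}(GZ_2)\}^2
=2\,\mathbb E|G|^2+(\nu_4-3)\sum_{k=1}^p\mathbb EG_{kk}^2 .
$$

With $e_k$ the $k$th unit vector, $G_{kk}=\operatorname{tr}(\Sigma e_ke_k^\top\Sigma Z_1)$ and $|\Sigma e_ke_k^\top\Sigma|\le C^2$. Hence $\mathbb EG_{kk}^2\le K$ by Lemma A.1. The same lemma gives

$$
\mathbb E|G|^2=\mathbb E(z_1^\top\Sigma^2z_1)^2-\operatorname{tr}\Sigma^4=(\operatorname{tr}\Sigma^2)^2+O(p).
$$

Therefore

$$
\mathbb EQ^2=4(p/n)^2\mu_2^2+O(1/p). \tag{B.3}
$$

To pass to $Q^\circ$, we compare with random signs. By Lemma A.1 and independence, the variables

$$
(Z_r)_{kl}\quad\text{and}\quad (Z_r)_{kl}(Z_s)_{k'l'}\ \ (r<s),\qquad k\le l,\ k'\le l', \tag{B.4}
$$

form an orthogonal system. Now $Q$ is a linear combination of the products in (B.4), and $Q^\circ$ retains those with $k<l$ and $k'<l'$. Thus

$$
\mathbb E(Q-Q^\circ)^2=\mathbb EQ^2-\mathbb E(Q^\circ)^2 .
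$$

Each retained product has second moment $1$, so $\mathbb E(Q^\circ)^2$ does not depend on the law of the entries. For entries uniform on $\{-1,1\}$, every $Z_r$ has zero diagonal, so $Q^\circ=Q$ and (B.3) applies. Hence (B.3) holds for $Q^\circ$ under every admissible law. Subtracting gives $\mathbb E(Q-Q^\circ)^2\le K/p$. $\Box$

### B.2. Proof of Theorem 2.2

Put $B_i=\beta_iI-2\Lambda_i$. By Assumption 2, the quantities $\alpha_i$, $\|B_i\|$ and $\|\Gamma_i\|$ are at most $K$.

**Step 1: reduction to an independent sum.** The kernel (2.1) is a symmetric bilinear form in $(T_i,R_i)$ and $(T_j,R_j)$. Expanding it around the means gives

$$
U_p-M_p=\frac2q\sum_i\big\{\alpha_i\dot T_i+\operatorname{tr}(B_i\dot R_i)\big\}+\operatorname{Av}_{i\ne j}\dot h_{ij},
$$

where $\dot h_{ij}$ is (2.1) with $\dot T,\dot R$ in place of $T,R$.

Applying Lemma 2.1(a) to the $p^2$ matrices $e_ke_l^\top$ gives $\mathbb E|\dot R_j|^2\le Kp$. Applying it conditionally, with $A=\dot R_j$, then gives

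$$
\mathbb E\{\operatorname{tr}(\dot R_i\dot R_j)\}^2\le Kp^{-1}\,\mathbb E|\dot R_j|^2\le K\qquad(i\ne j). \tag{B.5}
$$

Together with (2.3), this shows that $\mathbb E\dot h_{ij}^2\le K$. By Lemma A.2, $\mathbb E(\operatorname{Av}_{i\ne j}\dot h_{ij})^2\le K/q^2$.

Next, the definition of $\Gamma_i$ can be written as $2\Gamma_i=2\alpha_i\Sigma_i+\mu_{i,1}B_i+\tau(B_i\Sigma_i)I$. So (2.2) and (B.2) give

$$
\alpha_i\dot T_i+\operatorname{tr}(B_i\dot R_i)=W_i+\big\{\alpha_i(Q_i-Q_i^\circ)+\operatorname{tr}(B_iN_i)\big\},
$$

where

$$
W_i=\alpha_iQ_i^\circ+2\operatorname{tr}(\Gamma_i\bar Y_i).
$$

The terms in braces are centered and independent over $i$. Their second moments are at most $K/p$, by Lemma 2.1 and $|B_i|^2\le Kp$. We conclude that

$$
\mathbb E\Big\{\sqrt q\,(U_p-M_p)-\frac2{\sqrt q}\sum_iW_i\Big\}^2\le K\Big(\frac1p+\frac1q\Big). \tag{B.6}
$$

**Step 2: the variance.** The two terms of $W_i$ are orthogonal by (B.4). Lemma 2.1(b) and (B.1) therefore give

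$$
\mathbb EW_i^2=\alpha_i^2\,\mathbb E(Q_i^\circ)^2+4c_{ip}\langle\Gamma_i,\Gamma_i\rangle_{\Sigma_i}
=\sigma_{i,p}^2+O(1/p)\le K .
$$

In particular, $2q^{-1/2}\sum_iW_i$ has variance $\sigma_p^2+O(1/p)$.

Assumption 2 and Jensen's inequality give $\alpha_i\ge c^2-C^2/q$ and $q^{-1}\sum_i\mu_{i,2}^2\ge q^{-1}\sum_i\mu_{i,1}^4\ge c^4$. So for large $p$,

$$
\sigma_p^2\ge\sigma_{0,p}^2\ge4c_0^2c^8 . \tag{B.7}
$$

By (B.6) and the Lindeberg–Feller theorem, (2.5) is equivalent to the Lindeberg condition for $(W_i)$.

**Step 3: the Lindeberg condition.** The variable $D_i$ is the contribution of the diagonals of the $Z_{i,r}$ to $2\operatorname{tr}(\Gamma_i\bar Y_i)$. Hence $P_i=W_i-D_i$ is a multilinear polynomial of degree at most four in the entries $z_{i,r,k}$. By (B.4), $\mathbb EP_i^2+\mathbb ED_i^2=\mathbb EW_i^2\le K$. Lemma A.3 now gives

$$
\mathbb EP_i^4\le K,
$$

so $(P_i)$ satisfies the Lindeberg condition. This condition is preserved under sums and differences, because

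$$
(a\pm b)^2\,\mathbf 1\{|a\pm b|>2t\}\le4a^2\,\mathbf 1\{|a|>t\}+4b^2\,\mathbf 1\{|b|>t\}.
$$

It therefore holds for $(W_i)$ exactly when it holds for $(D_i)$. This proves the equivalence of (2.5) and (2.6).

For case (i), note that $D_i$ is a sum of $n_ip\le Kp^2$ independent centered terms, each with fourth moment at most $K\nu_{8,i}/p^4$. Thus

$$
\mathbb ED_i^4\le3(\mathbb ED_i^2)^2+K\nu_{8,i}/p^2\le K(1+\nu_{8,i}/p^2).
$$

It follows that $\sum_i\mathbb ED_i^4=o(q^2)$, which implies (2.6).

For case (ii), write $\Sigma_i=\mu_{i,1}\Sigma$ with $\tau(\Sigma)=1$. Then $\Lambda_i=\alpha_i\Sigma$ and $\beta_i=\alpha_i\tau(\Sigma^2)$. Hence $\Gamma_i=0$ and $D_i=0$. $\Box$

### B.3. Verification of Example 2.1

The entries of population $i$ satisfy

$$
\mathbb Ez^2=1,\qquad \nu_{4,i}=1+\frac{a_i-1}{a_i+1}\le2,\qquad \mathbb E|z^2-1|\le\frac2{a_i}.
$$

Also $\mu_{i,1}=\alpha_i=1$, $\mu_{i,2}=\beta_i=2$ and $\Lambda_i=(qI-\Sigma_i)/(q-1)$. This gives $\Gamma_i=q\Sigma_i/(q-1)$, and so

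$$
\sigma_{i,p}^2=16+32(\nu_{4,i}-1)\frac{q^2}{(q-1)^2},\qquad \sigma_p^2\to192 .
$$

From (2.4) and $\mathbb ED_i^2\le K$ we get $\mathbb E|D_i|\le K\min(1,p2^{-i})$. Hence $\sum_i\mathbb E|D_i|=O(\log p)$, and $q^{-1/2}\sum_iD_i\to0$ in probability.

Since $\Sigma_i$ and $\Gamma_i$ are diagonal, $P_i=Q_i^\circ$. These variables have variance $16+O(1/p)$ and bounded fourth moments. Thus $2q^{-1/2}\sum_iP_i\xrightarrow{d}\mathcal N(0,64)$. By (B.6), the left side of (2.5) converges to $\mathcal N(0,64/192)$. $\Box$

### B.4. Proof of Corollary 2.3

By (2.3), both $\mathbb E|(T_i/p)^2-\mu_{i,2}^2|$ and $\mathbb E|\tau(R_i)-\mu_{i,1}^2|$ are at most $K/p$. Moreover, $\alpha_i=q^{-1}\sum_j\mu_{j,1}^2+O(1/q)$. Averaging over $i$ proves the first claim. By (B.7), it also shows that $\mathbb P(\hat\sigma_p>0)\to1$.

Under (2.6), Theorem 2.2 and (B.7) now give

$$
\frac{\sqrt q\,(U_p-M_p)-t(\hat\sigma_p-\sigma_{0,p})}{\sigma_p}\xrightarrow{d}\mathcal N(0,1).
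$$

The distribution functions converge uniformly because $\Phi$ is continuous. Evaluating them at $(t\sigma_{0,p}-\sqrt q\,M_p)/\sigma_p$ gives the power formula. Under $H_0$ we have $M_p=0$ and $\Gamma_i=0$, so (2.6) holds and $\sigma_p=\sigma_{0,p}$. $\Box$

## Appendix C. Proof of Theorem 3.1

Substituting $S_i=\Sigma_i+\bar Y_i$ and (2.2) gives

$$
V_p-m_p=\frac2q\sum_i\big\{Q_i+2\operatorname{tr}(\tilde\Gamma_i\bar Y_i)\big\}
-2\operatorname{Av}_{i\ne j}\operatorname{tr}(\bar Y_i\bar Y_j).
$$

The derivation of (B.5) used only the bound of Lemma 2.1(a), so it applies with $\bar Y$ in place of $\dot R$. By Lemma A.2, the last term has second moment at most $K/q^2$. Together with Lemma 2.1(b), this gives (B.6) for $V_p-m_p$, with $W_i=Q_i^\circ+2\operatorname{tr}(\tilde\Gamma_i\bar Y_i)$.

We have $\|\tilde\Gamma_i\|\le2C$ and $\lambda_p^2\ge16c_0^2c^4$. Steps 2 and 3 of Appendix B.2 therefore apply with $(1,\tilde\Gamma_i,\lambda_p)$ in place of $(\alpha_i,\Gamma_i,\sigma_p)$. If all the $\Sigma_i$ are equal, then $\tilde\Gamma_i=0$ and the Lindeberg condition is trivial. $\Box$

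## Appendix D. Proofs of auxiliary lemmas

**Proof of Lemma A.1.** Take two different variables among $z_k^2-1$ and $z_kz_l$ ($k<l$). Either they are independent, or some coordinate of $z$ enters their product only to the first power. In both cases they are orthogonal. Hence

$$
\operatorname{tr}(BZ)=\sum_kB_{kk}(z_k^2-1)+2\sum_{k<l}B_{kl}z_kz_l
$$

has second moment $(\nu-1)\sum_kB_{kk}^2+4\sum_{k<l}B_{kl}^2$, which is the stated formula. $\Box$

**Proof of Lemma A.2.** The average is the mean of the $\binom m2$ variables $(f_{rs}+f_{sr})/2$, $r<s$. Two of them with no common index are independent and centered. Two with one common index $r$ are conditionally independent and centered given $\xi_r$. They are therefore pairwise orthogonal, and both claims follow. $\Box$

**Proof of Lemma A.3.** We use the usual induction on $m$ (see [12, Section 9.1]), keeping the third-moment term. The claim is trivial if $m=0$ or $d=0$. Otherwise write $f=\xi_mu+v$, where $u$ and $v$ are multilinear in $\xi_1,\dots,\xi_{m-1}$, of degrees at most $d-1$ and $d$. Then $\mathbb Ef^2=\mathbb Eu^2+\mathbb Ev^2$.

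Since $(\mathbb E\xi_m^3)^2\le\nu$, we have $4(\mathbb E\xi_m^3)u^3v\le2\nu u^4+2u^2v^2$. Expanding $f^4$, and then using the Cauchy–Schwarz inequality and the induction hypothesis, we obtain

$$
\begin{aligned}
\mathbb Ef^4&\le3\nu\,\mathbb Eu^4+8\,\mathbb E(u^2v^2)+\mathbb Ev^4\\
&\le3\nu L^{d-1}(\mathbb Eu^2)^2+8L^{d-1/2}\,\mathbb Eu^2\,\mathbb Ev^2+L^d(\mathbb Ev^2)^2\\
&\le L^d(\mathbb Eu^2+\mathbb Ev^2)^2 .\qquad\Box
\end{aligned}
$$
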